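\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\C}{{\mathcal{C}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Kolmogorov--Arnold Theorem for Partially Convex Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f(x,y)$ be convex in $y$ and uniformly Lipschitz in $x\in[0,1]^n$. We prove that, up to an explicit quadratic term, $f$ is a \emph{jointly} convex function of $y$ and of $2n+1$ Kolmogorov sums $\sum_j\Phi_{q,j}(x_j)$ that do not depend on $f$. The outer convex function is multivariate. The number $2n+1$ is optimal, even for scalar $y$ and for arbitrary features of $x$ chosen after $f$. For $\alpha$-H\"older dependence on $x$ the optimal number is $\lfloor 2n/\alpha\rfloor+1$, and for merely continuous dependence no finite number suffices. Already for $f(x,y)=xy$, the feature map can be differentiable at only countably many points. With $m$ continuous features, $n\le m\le 2n$, approximating the Lipschitz class within $\epsilon$ requires and can be done with weights of size $\epsilon^{1-2n/m+o(1)}$. We deduce a convergence rate for partial input convex Kolmogorov--Arnold networks with adapted grids, on targets that are also Lipschitz in $y$.
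\end{abstract}

\section{Introduction}
Kolmogorov--Arnold networks (KANs) \cite{liu} take their shape from Kolmogorov's superposition theorem \cite{kolmogorov}. It provides continuous functions $\Phi_{q,j}$, fixed once and for all, such that every continuous $f$ on $[0,1]^n$ can be written as
\begin{equation}\label{eq:kol}
f(x)=\sum_{q=1}^{2n+1}\psi_q\Bigl(\sum_{j=1}^n\Phi_{q,j}(x_j)\Bigr)
\end{equation}
with continuous $\psi_q$. For $n\ge2$, the number of universal inner sums cannot be lowered \cite{sternfeld}, and the inner functions cannot be taken of class $C^1$ \cite{vitushkin}. The theorem carries no information on the shape of the outer functions.

\medskip

In many applications one needs to preserve convexity in some of the variables only. The Bellman value of a gas storage is concave in the stock level, while it may depend on prices in any way. Architectures for such functions $f(x,y)$, convex in $y$, include the partially input convex networks (PICNNs) of \cite{amos}, the parametrized max-affine networks of \cite{kim}, which are proved there to be universal, and the networks of \cite{schaller}. In all of them $x$ modifies the weights that multiply $y$. Convex--concave functions are treated in \cite{saddle}.

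Deschatre and Warin \cite{DW} built input convex KANs on the P1-KAN of \cite{warin}, and proved a universal approximation theorem in the fully convex, piecewise-linear case. Their partially convex network (PICKAN), which they test numerically, follows a different principle from those above: features of $x$ are only \emph{added} to the neurons of a convex network. Its output is therefore a jointly convex function of $y$ and of finitely many features of $x$. This raises a question of the same kind as the one answered by \eqref{eq:kol}. Is a partially convex function just a convex function in other coordinates? If so, how many coordinates are needed, and how regular can they be?

Two partial answers are known. If $f$ becomes jointly convex after adding a multiple of $|x|^2$, then $x$ itself can serve as the feature; this quadratic lifting is used for networks in \cite{park}. It fails for $xy$, a price times a quantity. In stochastic programming, \cite{zou} obtains tight affine cuts by binary expansion of the state, with a number of features that tends to infinity with the accuracy. The cuts of \cite{ahmed} are tight for Lipschitz functions, but they are not affine.

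\medskip

In this article we answer the question for functions that are Lipschitz or H\"older in $x\in[0,1]^n$, uniformly in $y$. In the Lipschitz case the results are as follows.
\begin{itemize}
\item There are $2n+1$ universal sums $\sigma_q(x)=\sum_j\Phi_{q,j}(x_j)$ such that every such function with Lipschitz constant $1$ satisfies
\begin{equation}\label{eq:main}
f(x,y)=F\bigl(\sigma_1(x),\ldots,\sigma_{2n+1}(x),y\bigr)-\sum_{q=1}^{2n+1}\sigma_q(x)^2,
\end{equation}
where $F$ is jointly convex and Lipschitz in its first $2n+1$ arguments. The dimension of $y$ plays no role. Unlike in \eqref{eq:kol}, the outer function is multivariate, and we show that it cannot in general be a finite convex KAN.
\item With $2n$ features the formula fails, even if they are discontinuous, depend on $f$, and the quadratic term is replaced by any function of $x$. With any number of features, an exact representation of $xy$ forces the feature map to be non-differentiable outside a countable set.
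\item When an error $\epsilon$ is allowed, $n$ continuous features are necessary and sufficient. For $n\le m\le 2n$ features, the size of the weights must tend to infinity, and its optimal order is $\epsilon^{1-2n/m+o(1)}$.
\item If $f$ is also Lipschitz in $y\in[0,1]^d$, a piecewise-linear PICKAN with adapted grids, of width $4n+2d+4$ and depth $\epsilon^{-n-d/2-o(1)}$, reaches accuracy $\epsilon$. Its non-convex branch does not depend on $f$.
\end{itemize}

The proofs connect convexity with maps that expand distances like $|x-x'|^{1/2}$. Passing from such a map to \eqref{eq:main} is the usual quadratic conjugacy, and the existence of such maps in \emph{some} dimension is contained in Assouad's theorem \cite{assouad}; see \cite{naor} for recent bounds on the dimension of Euclidean snowflake embeddings. Their link with Whitney's example \cite{whitney} and with the borderline case of Sard's theorem \cite{bates} appears in \cite{hajlasz,altaf}. A relation between segments on convex surfaces and Sard-type statements is found in \cite{pavlica}. The new ingredients are an expanding map that has Kolmogorov's additive form with only $2n+1$ sums, and a converse showing that every jointly convex representation of a suitable $f$ produces an expanding map in the same dimension.

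In Section \ref{sec:rep} we state the exact representation and its optimality. Section \ref{sec:few} deals with approximate representations, and Section \ref{sec:pickan} with the convergence of the PICKAN. The longer proofs are in the appendices.

\section{Convex representation of partially convex functions}\label{sec:rep}
Throughout, $|\cdot|$ is the Euclidean norm, $\Omega\subset\R^d$ is a nonempty convex set, and $0<\alpha\le1$. We denote by $\C_\alpha(\Omega)$ the set of functions $f:[0,1]^n\times\Omega\to\R$ that are convex in $y$ and satisfy
\[
|f(x,y)-f(x',y)|\le|x-x'|^\alpha\qquad\text{for all }x,x',y .
\]
Other H\"older constants are obtained by scaling. We set
\[
m_\alpha=\lfloor 2n/\alpha\rfloor+1,\qquad\text{so that } m_1=2n+1 .
\]

\subsection{The additive coupling}
A KAN layer maps $u$ to $(\sum_j\phi_{k,j}(u_j))_k$, and the $\phi_{k,j}$ are called its edge functions. The PICKAN of \cite{DW}, with width $M$ and depth $L$, computes vectors $X_i,Y_i\in\R^M$ by
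\begin{equation}\label{eq:pickan}
\begin{aligned}
X_1&=\rho^0(x), & Y_1&=X_1+\kappa^0(y),\\
X_{i+1}&=\rho^i(X_i), & Y_{i+1}&=X_{i+1}+\kappa^i(Y_i),\qquad i=1,\ldots,L-1,
\end{aligned}
\end{equation}
and returns the scalar $\kappa^L(Y_L)$. The edge functions are unconstrained in the layers $\rho^i$, convex in $\kappa^0$, and convex and non-decreasing in $\kappa^i$ for $i\ge1$. Each input of a layer comes with an interval, propagated from the previous layer, that contains all its possible values. In the P1 version, the edge functions are piecewise linear on a grid of this interval with $P$ cells. The grid is called adapted when its vertices are free parameters.

Once the edge functions are extended affinely beyond their intervals, the output is a real-valued convex function of $(X_1,\ldots,X_L,y)$. This motivates the following definition. A \emph{representation of $f$ with $m$ features} is an identity
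\begin{equation}\label{eq:rep}
f(x,y)=F(h(x),y)+h_0(x)\qquad\text{on }[0,1]^n\times\Omega,
\end{equation}
where $F:\R^m\times\Omega\to\R$ is jointly convex, $h:[0,1]^n\to\R^m$ and $h_0:[0,1]^n\to\R$. No regularity is required of $h$ or $h_0$. We write $z$ for the first argument of $F$.

\begin{remark}
It matters that $F$ is finite on all of $\R^m\times\Omega$. If $F$ only had to be defined on the convex hull of the lifted points, one could take $h(x)=(x,|x|^2)$ and a convex envelope. That envelope has in general no subgradient at the lifted points, so it provides no cuts there and is not the restriction of a network.
\end{remark}

\subsection{The inner functions}
\begin{proposition}\label{prop:inner}
Let $m\ge2n+1$, $n/m<\beta\le1/2$ and $0<\beta'<\beta$. There are $\beta'$-H\"older functions $\Phi_{q,j}:[0,1]\to[0,\infty)$ such that the map $\sigma:[0,1]^n\to\R^m$ given by
\begin{equation}\label{eq:sigma}
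\sigma_q(x)=\sum_{j=1}^n\Phi_{q,j}(x_j),\qquad q=1,\ldots,m,
\end{equation}
satisfies $|\sigma(x)-\sigma(x')|\ge|x-x'|^\beta$ for all $x,x'\in[0,1]^n$.
\end{proposition}

The proof is given in Appendix \ref{app:inner}. Let us describe it for $\beta=1/2$. No plane curve expands distances at this rate (Lemma \ref{lem:sard}), so treating the variables separately would cost $3n$ coordinates. We use instead a self-similar plane curve $\gamma$ that runs, at each scale, several times around the same closed track. A further function $\tau$ records the number of the lap. When two points of $\gamma$ are close but lie on different laps, the size of the increment of $\tau$ belongs to a very sparse set. The $n$ variables can then share a single last coordinate without cancelling each other:
\begin{equation}\label{eq:form}
\sigma(x)=\Bigl(\gamma(x_1),\ldots,\gamma(x_n),\ \sum_{j=1}^n b^{-j}\tau(x_j)\Bigr).
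\end{equation}

\subsection{Representation results}
\begin{theorem}\label{th:main}
Let $m=m_\alpha$. There are H\"older functions $\Phi_{q,j}$, depending only on $n$ and $\alpha$, such that for every $d$, every convex $\Omega\subset\R^d$ and every $f\in\C_\alpha(\Omega)$,
\begin{equation}\label{eq:exact}
f(x,y)=F(\sigma(x),y)-|\sigma(x)|^2 ,
\end{equation}
with $\sigma$ given by \eqref{eq:sigma}. The function $F:\R^m\times\Omega\to\R$ is jointly convex, non-decreasing in each $z_q$, and Lipschitz in $z$ with a constant depending only on $n$ and $\alpha$.
\end{theorem}
\begin{proof}
Since $m>2n/\alpha\ge 2n$, Proposition \ref{prop:inner} applies with $\beta=\alpha/2$. Define
\begin{equation}\label{eq:F}
F(z,y)=\max_{x'\in[0,1]^n}\Bigl\{f(x',y)+2\ip{\sigma(x')}{z}-|\sigma(x')|^2\Bigr\}.
\end{equation}
Each function under the maximum is convex in $(z,y)$, non-decreasing in $z$, and Lipschitz in $z$ with constant $2\max|\sigma|$. Hence so is $F$. Moreover
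\[
F(\sigma(x),y)-|\sigma(x)|^2=\max_{x'}\bigl\{f(x',y)-|\sigma(x)-\sigma(x')|^2\bigr\}.
\]
The expression in braces is at most $f(x',y)-|x-x'|^\alpha\le f(x,y)$, with equality at $x'=x$.
\end{proof}

\begin{remark}
By \eqref{eq:F}, the map $f\mapsto F$ does not increase distances in the sup norm, and $F$ inherits any Lipschitz constant of $f$ in $y$. Taking $-|\sigma|^2$ as one more feature gives a representation with $m_\alpha+1$ features and $h_0=0$.
\end{remark}

Both counts are optimal. In the Lipschitz case, an extremal function is
\begin{equation}\label{eq:fstar}
f_*(x,y)=\frac1{\sqrt n}\sum_{j=1}^n x_j\Bigl(y-\frac{j-1}{n}\Bigr)_+,\qquad y\in[0,1].
\end{equation}
It belongs to $\C_1([0,1])$, and for $n=1$ it is the product $xy$.

\begin{theorem}\label{th:opt}
Let $\Omega=[0,1]$.
\begin{enumerate}
\item[(i)] There is $f\in\C_\alpha(\Omega)$ such that every representation \eqref{eq:rep} of $f$ has $m\ge m_\alpha$, and every representation with $h_0=0$ has $m\ge m_\alpha+1$. For $\alpha=1$, the first assertion holds for $f_*$.
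\item[(ii)] There is a continuous function, convex in $y$, that has no representation with finitely many features.
\end{enumerate}
\end{theorem}

The next result shows that the irregularity of $\sigma$ and the multivariate form of $F$ are both unavoidable.

\begin{theorem}\label{th:rough}
\begin{enumerate}
\item[(i)] In every representation \eqref{eq:rep} of $f_*$, with any number of features,
\[
\limsup_{x'\to x}\frac{|h(x')-h(x)|}{|x'-x|}=\infty\qquad\text{for all but countably many }x .
\]
\item[(ii)] No finite network \eqref{eq:pickan} equals $xy$ on $[0,1]^2$, even if its edge functions are subject only to the convexity and monotonicity constraints.
\end{enumerate}
\end{theorem}

Theorems \ref{th:opt} and \ref{th:rough} are proved in Appendix \ref{app:opt}.

\begin{remark}
These obstructions are specific to the additive coupling, since a network whose weights depend on $x$ computes $xy$ directly. They also apply to the test function $|y+1|\,|x+2x^3|$ of \cite{DW}. On $[0,1]^2$ it is affine in $y$, with a slope whose derivative in $x$ is at least $1$, and this is all that the proofs use when $n=1$.
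\end{remark}

\section{Approximation with few features}\label{sec:few}
We now take $\alpha=1$ and $\Omega=[0,1]$, and we allow an error:
\begin{equation}\label{eq:approx}
\sup_{x,y}\bigl|F(h(x),y)+h_0(x)-f(x,y)\bigr|\le\epsilon ,\qquad F:\R^m\times\Omega\to\R\text{ convex}.
\end{equation}
Suppose that $|h|\le R$ and that $F$ is $A$-Lipschitz in $z$. We measure the size of the weights by the product $AR$, which does not change when the features are rescaled. For $m\ge1$, let $W_m(\epsilon)$ be the infimum of the numbers $W$ such that every $f\in\C_1([0,1])$ satisfies \eqref{eq:approx} with $h$ continuous and $AR\le W$. We set $W_m(\epsilon)=\infty$ if there is no such number.

\begin{theorem}\label{th:phase}
There is $c>0$, depending only on $n$ and $m$, such that the following holds for all small $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $m<n$, then $W_m(\epsilon)=\infty$.
\item[(ii)] If $n\le m\le2n$, then for every $\eta>0$ there is $C=C(n,m,\eta)$ with
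\[
c\,\epsilon^{1-2n/m}\le W_m(\epsilon)\le C\epsilon^{1-2n/m-\eta}.
\]
Moreover $W_m(\epsilon)\to\infty$ as $\epsilon\to0$, including when $m=2n$.
\item[(iii)] If $m\ge2n+1$, then $W_m(\epsilon)\le W_m(0)<\infty$.
\item[(iv)] For every $m$, if \eqref{eq:approx} holds for $f_*$ with $F$ $A$-Lipschitz in $z$ and $h$ $H$-Lipschitz, then $AH\ge c\,\epsilon^{-n/m}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:phase}. Part (iv) applies in particular to spline features: for a fixed number of them, convergence to $xy$ forces the slopes to grow like a power of $1/\epsilon$.

\section{Application for PICKAN}\label{sec:pickan}
Replacing the inner functions by their P1 interpolants, and the maximum in \eqref{eq:F} by a finite one, gives a network in which only the convex branch has to be learned.

\begin{theorem}\label{th:pickan}
Let $\Omega=[0,1]^d$ and $\eta>0$. There is $C=C(n,d,\alpha,\eta)$ with the following property. For every $\epsilon\in(0,1)$ and every $f\in\C_\alpha(\Omega)$ that is $1$-Lipschitz in $y$, some P1-PICKAN with adapted grids and
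\[
M=2m_\alpha+2d+2,\qquad L\le C\epsilon^{-n/\alpha-d/2-\eta},\qquad P\le C\epsilon^{-1/\alpha-\eta}
\]
approximates $f$ within $\epsilon$ in the sup norm. The layers $\rho^i$ do not depend on $f$. Every edge function of the layers $\kappa^i$ has at most one kink, and slopes bounded by $C$.

In particular, P1-PICKANs of width $4n+2d+4$ with adapted grids are dense in the set of continuous functions on $[0,1]^n\times[0,1]^d$ that are convex in $y$.
\end{theorem}

The proof is given in Appendix \ref{app:pickan}.

\begin{remark}
The exponent $n/\alpha+d/2$ matches the information content of the class. As in \cite{bronshtein}, start from $|y|^2/(4\sqrt d)$. Add any subfamily of $c\,\epsilon^{-n/\alpha-d/2}$ disjoint smooth bumps of height $c\epsilon$, of width $\epsilon^{1/\alpha}$ in $x$ and $\epsilon^{1/2}$ in $y$. For small $c$, all these functions satisfy the assumptions of the theorem, and they are at mutual distance $c\epsilon$. Any encoding of the class to accuracy $\epsilon$ therefore needs a number of bits at least of order $\epsilon^{-n/\alpha-d/2}$.
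\end{remark}

\section{Conclusion}
For functions that are Lipschitz in $n$ variables and convex in the others, partial convexity is joint convexity in $2n+1$ universal Kolmogorov coordinates, up to a quadratic term, and no smaller number of coordinates suffices. The additive coupling of the PICKAN is thus compatible with exact representation, provided the convex part is unrestricted. The price is that the features must be irregular even when the target is a polynomial.

As with Kolmogorov's functions, the constants in our construction are large, and we make no claim about its numerical performance. We have not determined the exact growth of $W_{2n}(\epsilon)$, nor whether the exponent in Theorem \ref{th:phase}(iv) is attained for all $m$.

\appendix

\section{Proof of Proposition \ref{prop:inner}}\label{app:inner}

\subsection{Strips around plane curves}
Let $\mathcal S=\R\times[-\frac14,\frac14]$, with points $z=(t,s)$ and $z'=(t',s')$. Consider a curve $c:\R\to\R^2$ with $c'=(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is $1$-Lipschitz. Put $\nu=(-\sin\vartheta,\cos\vartheta)$ and $\Psi(t,s)=c(t)+s\nu(t)$ on $\mathcal S$.

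\begin{lemma}\label{lem:strip}
\begin{enumerate}
\item[(a)] $\Psi$ is $2$-Lipschitz. If $|t-t'|\le1$, then $|z-z'|\le4|\Psi(z)-\Psi(z')|$.
\item[(b)] If $|\Psi(z)-\Psi(z')|\le\frac14$, then $|c(t)-c(t')|\le\frac34$.
\item[(c)] If $t'-t\ge1$ and the oscillation of $\vartheta$ on $[t,t']$ is at most $\pi$, then $|c(t)-c(t')|>\frac34$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\Psi(z)-\Psi(z')|\le\frac54|t-t'|+|s-s'|\le2|z-z'|$. Also
\[
\Psi(z')-\Psi(z)=(t'-t)c'(t)+(s'-s)\nu(t)+E,\qquad |E|\le\tfrac12|t-t'|^2+\tfrac14|t-t'|,
\]
and the sum of the first two terms has norm $|z-z'|$. This gives (a). Part (b) follows from $|s|,|s'|\le\frac14$.

For (c), let $\vartheta(t_0)$ be the midpoint of the range of $\vartheta$ on $[t,t']$, with $t_0\in[t,t']$. The chord has length at least $\int_t^{t'}\cos(\vartheta(u)-\vartheta(t_0))\,du$, and the integrand is nonnegative. On a subinterval of length $1$ containing $t_0$, the integrand is at least $\cos(u-t_0)$. So the integral is at least $\sin1>\frac34$.
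\end{proof}

\subsection{The track and the lap counter}
Let $r=m-2n\ge1$. For integers $B\ge1$ and $K\ge4$, set
\[
\ell=2K+2\pi,\qquad T=B^r\ell+8,\qquad N=KT,\qquad \Lambda=32K,\qquad \theta=\frac2\Lambda,\qquad b=32B .
\]
We choose $B$ and $K$ so that
\begin{equation}\label{eq:param}
b^n\le16K,\qquad N^{\beta'}\le4K,\qquad \Lambda\le N^\beta .
\end{equation}
To see that this is possible, fix $\beta''$ with $\max(\beta',n/m)<\beta''<\beta$, and put $a=r\beta''/(1-2\beta'')$. Then $a>n$, because $m\beta''>n$. If $K=\lceil B^a\rceil$ and $B\to\infty$, then $\log K/\log N\to a/(2a+r)=\beta''$. So \eqref{eq:param} holds for large $B$.

The \emph{track} is the set of points at distance $1$ from the segment $\{4\}\times[1,K+1]$. It is a closed convex curve of length $\ell$ whose lowest point is $(4,0)$. We define a unit-speed curve $c$ as follows. On $[0,T]$, it goes straight from $(0,0)$ to $(4,0)$, makes $B^r$ counterclockwise laps of the track, and goes straight to $(8,0)$. We extend it by $c(t+T)=c(t)+(8,0)$. Its tangent angle is $1$-Lipschitz. Let $\Psi$ be the associated map and $G=\Psi/(8K)$.

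Next, let $\xi$ be a unit-speed path along edges of $\Z^r$ that visits each point of $\{0,\ldots,8B-1\}^r$ exactly once. Its length is $(8B)^r-1\ge4B^r+3\ge4T/\ell$. Two points of $\xi$ whose parameters differ by at least $2$ lie on disjoint vertices or edges of the lattice, so they are at distance at least $1$ in the norm $\|\cdot\|_\infty$. The \emph{lap counter} is
\[
\chi(t)=\xi\Bigl(\frac4\ell\operatorname{dist}(t,2T\Z)\Bigr).
\]
It is $1$-Lipschitz, with values in $[0,8B]^r$.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(a)] $G$ maps $\mathcal S$ into $\mathcal S$, is $(4K)^{-1}$-Lipschitz, and $|G_1(t,s)-t/N|\le\frac12$.
\item[(b)] If $|t-t'|\le1$, then $|z-z'|\le\Lambda|G(z)-G(z')|$.
\item[(c)] If $|t-t'|>1$ and $|G(z)-G(z')|\le1/\Lambda$, then $\|\chi(t)-\chi(t')\|_\infty\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\Psi_2|\le K+\frac94\le2K$ and $|\Psi_1(t,s)-8t/T|\le8+\frac14$. With Lemma \ref{lem:strip}(a), this gives (a) and (b).

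In (c), assume $t<t'$. By Lemma \ref{lem:strip}(b), $|c(t)-c(t')|\le\frac34$. The track lies between the abscissas $3$ and $5$. So if $t<iT<t'$ for some $i\in\Z$, then
\[
c_1(t')-c_1(t)\ge\min(t'-iT,3)+\min(iT-t,3)>1,
\]
which is impossible. Hence $t$ and $t'$ belong to the same interval $[iT,(i+1)T]$. In this interval, the tangent turns only on the track, and by exactly $\pi$ over any half lap. Lemma \ref{lem:strip}(c) thus forces $t'-t\ge\ell/2$. Since $\operatorname{dist}(\cdot,2T\Z)$ is an isometry on $[iT,(i+1)T]$, the two arguments of $\xi$ differ by at least $2$.
\end{proof}

\subsection{Definition and regularity of $\sigma$}
Consider the continuous maps $\gamma:\R\to\mathcal S$ with $|\gamma_1(u)-u|\le1$ for all $u$. They form a complete space for the sup distance. By Lemma \ref{lem:G}(a) and $\frac12+\frac1N\le1$, the operator $\gamma\mapsto G(\gamma(N\,\cdot))$ is a contraction of this space. Let $\gamma$ be its fixed point. Write $z_l(u)=\gamma(N^lu)$, and let $t_l(u)$ be the first coordinate of $z_l(u)$. Then
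\begin{equation}\label{eq:self}
z_{l-1}(u)=G(z_l(u)),\qquad |t_l(u)-N^lu|\le1 .
\end{equation}
We set
\[
\tau(u)=\sum_{l\ge1}\theta^l\chi(t_l(u))\in\R^r
\]
and define $\sigma:[0,1]^n\to\R^{2n+r}$ by \eqref{eq:form}. It has the form \eqref{eq:sigma}.

Suppose that $|u-u'|\le N^{-k}$ with $k\ge0$. By \eqref{eq:self}, $|z_k(u)-z_k(u')|\le4$, and so $|z_l(u)-z_l(u')|\le4(4K)^{l-k}$ for $0\le l\le k$. Since $4K\theta=\frac14$, we obtain
\[
|\gamma(u)-\gamma(u')|+\|\tau(u)-\tau(u')\|_\infty\le 4\sum_{l=0}^k\theta^l(4K)^{l-k}+8B\sum_{l>k}\theta^l\le C(4K)^{-k}\le CN^{-\beta'k}.
\]
Thus $\gamma$ and $\tau$ are $\beta'$-H\"older on $[0,1]$.

\subsection{The expansion estimate}
Let $x\ne x'$ and $\delta=\|x-x'\|_\infty\le1$. Let $k\ge1$ be the least integer with $N^k\delta>3$, and put $\zeta=b^{-n}/8$. We claim that
\begin{equation}\label{eq:claim}
|\sigma(x)-\sigma(x')|\ge\zeta\Lambda^{-k}.
\end{equation}
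Write $D_{l,j}=|z_l(x_j)-z_l(x_j')|$. We may assume that $D_{0,j}\le\zeta\Lambda^{-k}$ for every $j$, since otherwise the first $2n$ coordinates give \eqref{eq:claim}. The difference of the last $r$ coordinates is
\begin{equation}\label{eq:sum}
\sum_{l\ge1}\sum_{j=1}^n a_{l,j}\bigl(\chi(t_l(x_j))-\chi(t_l(x'_j))\bigr),\qquad a_{l,j}=\theta^lb^{-j}.
\end{equation}
Order the pairs $(l,j)$ lexicographically. Since $\theta\le b^{-n}$, each weight $a_{l,j}$ is at most $1/b$ times the previous one.

Call $(l,j)$ \emph{far} if $|t_l(x_j)-t_l(x_j')|>1$. By \eqref{eq:self} and the choice of $k$, some pair $(k,j)$ is far. Let $(l^*,j^*)$ be the first far pair, so that $l^*\le k$, and let $a^*$ be its weight. We estimate the terms of \eqref{eq:sum} in the norm $\|\cdot\|_\infty$.

\emph{Earlier terms.} If $(l,j)$ precedes $(l^*,j^*)$, none of the pairs $(1,j),\ldots,(l,j)$ is far. Lemma \ref{lem:G}(b) and \eqref{eq:self} give $D_{l,j}\le\Lambda^lD_{0,j}\le\zeta\Lambda^{l-l^*}$. As $\chi$ is $1$-Lipschitz and $\theta\Lambda=2$, these terms contribute at most
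\[
\zeta\theta^{l^*}\sum_{l\le l^*}2^{l-l^*}\sum_{j}b^{-j}\le2\zeta\theta^{l^*}\le a^*/4 .
\]

\emph{The first far term.} In the same way, $D_{l^*-1,j^*}\le\zeta/\Lambda\le1/\Lambda$. By Lemma \ref{lem:G}(c), this term has norm at least $a^*$.

\emph{Later terms.} They contribute at most $8Ba^*/(b-1)\le a^*/2$.

Hence \eqref{eq:sum} has norm at least $a^*/4\ge\theta^kb^{-n}/4\ge\zeta\Lambda^{-k}$, which proves \eqref{eq:claim}.

Finally, $N^{k-1}\delta\le3$ and \eqref{eq:param} give $\Lambda^{-k}\ge N^{-\beta k}\ge(\delta/3N)^\beta$. Multiplying $\sigma$ by a large constant, and adding constants to make the $\Phi_{q,j}$ nonnegative, completes the proof. \qed

\section{Proof of Theorems \ref{th:opt} and \ref{th:rough}}\label{app:opt}
For a map $g$ and two points $x,x'$, we write $\Delta g=g(x)-g(x')$ and $\Delta x=x-x'$.

\subsection{Two lemmas}
The first lemma shows that the slopes of $f$ in $y$ must be paid for by the convexity of $F$ in $z$.

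\begin{lemma}\label{lem:mono}
Let $0=t_1<\cdots<t_{J+1}\le1$, and let $y_j$ be the midpoint of $[t_j,t_{j+1}]$. Suppose that
\[
f(x,y)=a(x)+\sum_{j=1}^Jq_j(x)(y-t_j)_+\qquad\text{for }0\le y\le t_{J+1},
\]
and that \eqref{eq:approx} holds with some $\epsilon\ge0$. Put $g(x)=\frac1J\sum_jf(x,y_j)-h_0(x)$ and $q=(q_1,\ldots,q_J)$. There are $c_0>0$, depending only on the $t_j$, and a map $p:[0,1]^n\to\R^m$ such that for all $x,x'$,
\begin{align}
\ip{p(x)}{\Delta h}&\ge\Delta g+c_0|\Delta q|-4\epsilon,\label{eq:one}\\
\ip{\Delta p}{\Delta h}&\ge2c_0|\Delta q|-8\epsilon.\label{eq:two}
\end{align}
If $F$ is $A$-Lipschitz in $z$, then $|p|\le A$.
\end{lemma}
\begin{proof}
Let $\tilde f=f-h_0$ and $u_0=\frac12\min_j(t_{j+1}-t_j)$. For $|u|\le u_0$ we have $\tilde f(x,y_j+u)=\tilde f(x,y_j)+s_j(x)u$, where $s_j=q_1+\cdots+q_j$.

The point $(h(x),y_j)$ is interior to the domain of $F$, so $F$ has a subgradient $(p_j(x),v)$ there. The subgradient inequality at $(h(x),y_j-u)$ gives $vu\ge s_j(x)u-2\epsilon$. At $(h(x'),y_j+u)$ it then gives
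\[
\tilde f(x',y_j)+s_j(x')u+\epsilon\ \ge\ \tilde f(x,y_j)-\epsilon-\ip{p_j(x)}{\Delta h}+s_j(x)u-2\epsilon .
\]
Choosing $u=\pm u_0$, we get
\[
\ip{p_j(x)}{\Delta h}\ge\tilde f(x,y_j)-\tilde f(x',y_j)+u_0|\Delta s_j|-4\epsilon .
\]
We average over $j$ and use $\sum_j|\Delta s_j|\ge\frac12\sum_j|\Delta q_j|\ge\frac12|\Delta q|$. This is \eqref{eq:one}, with $p=\frac1J\sum_jp_j$ and $c_0=u_0/(2J)$. Adding the same inequality with $x$ and $x'$ exchanged gives \eqref{eq:two}. A Lipschitz constant of $F$ in $z$ bounds each $|p_j|$.
\end{proof}

Following Minty \cite{minty}, we shall use \eqref{eq:two} through the single map $w=h+p$, which satisfies
\begin{equation}\label{eq:minty}
|\Delta w|^2\ge4\ip{\Delta p}{\Delta h}.
\end{equation}
The second lemma is a form of the borderline Sard theorem (compare \cite{bates,altaf}). We include its proof.

\begin{lemma}\label{lem:sard}
Let $s>1$, $U\subset\R^n$, and let $w:U\to\R^m$ satisfy $|\Delta x|\le C|\Delta w|^s$ on $U$. If $m\le sn$, then $U$ has Lebesgue measure zero.
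\end{lemma}
\begin{proof}
The inverse $u$ of $w$ extends to the closure of $w(U)$, with $|u(a)-u(a')|\le C|a-a'|^s$. It suffices to show that $u(E)$ is null for each compact subset $E$ of this closure. The case $m=0$ is trivial.

Fix an integer $J$, and consider the closed dyadic cubes of side $\varrho\le1$ that meet $E$. There are $O(\varrho^{-m})$ of them. Divide each into $J^m$ equal closed subcubes, and call it \emph{full} if all of these meet $E$.

In a full cube $Q$, any two points of $E$ are joined by a chain in $E$ with at most $mJ+1$ steps, each of length at most $2\sqrt m\varrho/J$. So $u(E\cap Q)$ has diameter $O(\varrho^sJ^{1-s})$ and, as $sn\ge m$, measure $O(\varrho^mJ^{(1-s)n})$. The full cubes contribute $O(J^{(1-s)n})$ in total, uniformly in $\varrho$.

Each remaining cube contains a subcube lying in $\{0<\operatorname{dist}(\cdot,E)\le\sqrt m\varrho\}$. The measure of this set tends to $0$ with $\varrho$. For fixed $J$ there are thus $o(\varrho^{-m})$ such cubes, and each contributes $O(\varrho^m)$. We let $\varrho\to0$ and then $J\to\infty$.
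\end{proof}

\subsection{Proof of Theorem \ref{th:opt}}
For each $\alpha\in(0,1]$ there are an integer $J$ and a map $q:[0,1]^n\to[0,\infty)^J$ with
\begin{equation}\label{eq:assouad}
c|\Delta x|^\alpha\le|\Delta q|\le C|\Delta x|^\alpha .
\end{equation}
For $\alpha=1$ we take $q(x)=x$. For $\alpha<1$ we use Assouad's theorem \cite{assouad}: if $(Z,\mathrm d)$ is a doubling metric space and $0<\alpha<1$, then $(Z,\mathrm d^\alpha)$ has a bi-Lipschitz embedding in some $\R^J$. A translation makes the coordinates nonnegative.

\medskip
\emph{Part (i).} Rescale $q$ so that $\sum_j|\Delta q_j|\le\frac12|\Delta x|^\alpha$. Define $f$ as in Lemma \ref{lem:mono}, with $t_j=(j-1)/J$ and with $a$ chosen so that $\sum_jf(x,y_j)=0$. Then $f\in\C_\alpha([0,1])$.

Given a representation of $f$, inequalities \eqref{eq:two} and \eqref{eq:minty} with $\epsilon=0$ yield $|\Delta w|^2\ge c|\Delta x|^\alpha$ on the whole cube. By Lemma \ref{lem:sard} with $s=2/\alpha$, we must have $m>2n/\alpha$, that is, $m\ge m_\alpha$. The choice of $a$ and the scaling of $q$ were not used here, so the argument applies to $f_*$.

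Suppose now that $h_0=0$. Then $g=0$, and \eqref{eq:one} becomes $\ip{p(x)}{\Delta h}\ge c|\Delta x|^\alpha$. In particular $p$ does not vanish, and we set $\nu=p/|p|$. The cube is a countable union of sets $U$ on which $|p|\le R$ and $|\nu-e|\le\frac12$, for some $R$ and some unit vector $e$ depending on $U$. At least one such $U$ is not null. For $x,x'\in U$, the map $w=h+\nu$ satisfies
\[
|\Delta w|^2\ge4\ip{\Delta\nu}{\Delta h}\ge\frac{8c}{R}|\Delta x|^\alpha,
\qquad
\ip{\nu(x)}{\Delta w}=\ip{\nu(x)}{\Delta h}+1-\ip{\nu(x)}{\nu(x')}\ge0 .
\]
The second inequality gives $\ip{e}{\Delta w}\ge-\frac12|\Delta w|$. Exchanging $x$ and $x'$, we get $|\ip e{\Delta w}|\le\frac12|\Delta w|$. The projection $\bar w$ of $w$ on $e^\perp\simeq\R^{m-1}$ thus satisfies $|\Delta\bar w|^2\ge\frac34|\Delta w|^2$. Lemma \ref{lem:sard} now gives $m-1>2n/\alpha$.

\medskip
\emph{Part (ii).} For $i\ge1$, let $q^{(i)}$ satisfy \eqref{eq:assouad} with $\alpha=1/i$, scaled so that the sum of its coordinates is at most $2^{-i}$. List the coordinates of $q^{(1)},q^{(2)},\ldots$ in a single sequence $q_1,q_2,\ldots$, and put
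\[
t_j=1-2^{1-j},\qquad f(x,y)=\sum_{j\ge1}q_j(x)(y-t_j)_+ .
\]
The series converges uniformly, so $f$ is continuous and convex in $y$. Lemma \ref{lem:mono} applies for every $J$. Taking $J$ large enough to include all coordinates of $q^{(i)}$, the argument above shows that any representation has $m>2ni$. This cannot hold for all $i$. \qed

\subsection{Proof of Theorem \ref{th:rough}}
\emph{Part (i).} By \eqref{eq:two}, $|\Delta p|\,|\Delta h|\ge c|\Delta x|$. Suppose that the upper limit is finite at $x$. Then $|\Delta h|\le H|\Delta x|$ for some $H>0$ and all $x'$ near $x$. Hence $|p(x)-p(x')|\ge c/H$ for all $x'\ne x$ near $x$, so $(x,p(x))$ is an isolated point of the graph of $p$. A subset of $\R^{n+m}$ has at most countably many isolated points.

\medskip
\emph{Part (ii).} Call a function $g(x,y)$, convex in $y$, \emph{discrete} if the slopes of those sections $g(x,\cdot)$ that are affine on $(0,1)$ form a countable set. Functions of $x$ alone and convex functions of $y$ alone are discrete. A finite sum of discrete functions is discrete, because a sum of convex functions is affine only when each term is.

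Let $g$ be discrete, and let $\psi$ be convex and non-decreasing. Fix $x$, write $u=g(x,\cdot)$, and suppose that $\psi\circ u$ is affine on $(0,1)$ with nonzero slope. Then $\psi\circ u$ has no minimum on $(0,1)$, so $u$ takes its values in the interval $\{\psi>\inf\psi\}$, on which $\psi$ is strictly increasing. For $y,y',\lambda\in(0,1)$, both inequalities in
\[
\psi\bigl(u(\lambda y+(1-\lambda)y')\bigr)\le\psi\bigl(\lambda u(y)+(1-\lambda)u(y')\bigr)\le\lambda\psi(u(y))+(1-\lambda)\psi(u(y'))
\]
are equalities. So $u$ is affine and not constant, and $\psi$ is affine on the interval $u((0,1))$. A convex function has only countably many slopes on its nondegenerate affine pieces. Hence $\psi\circ g$ is discrete.

By induction, the output of \eqref{eq:pickan} is discrete, whereas $xy$ is not. \qed

\section{Proof of Theorem \ref{th:phase}}\label{app:phase}
Part (iii) follows from Theorem \ref{th:main}, adding zero features if necessary.

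\subsection{Lower bounds}
Suppose that \eqref{eq:approx} holds for $f_*$. By Lemma \ref{lem:mono}, there is $c_1=c_1(n)>0$ with
\begin{equation}\label{eq:eps}
\ip{\Delta p}{\Delta h}\ge c_1|\Delta x|-8\epsilon,\qquad |p|\le A .
\end{equation}

If $m<n$ and $h$ is continuous, we apply the Borsuk--Ulam theorem on the sphere inscribed in the cube. It gives two points with $|\Delta x|=1$ and $\Delta h=0$. Then $\epsilon\ge c_1/8$, which proves (i).

Next let $\delta=16\epsilon/c_1$. The grid $\delta\Z^n\cap[0,1]^n$ has at least $\delta^{-n}$ points, and any two distinct ones satisfy
\[
\ip{\Delta p}{\Delta h}\ge\tfrac12c_1|\Delta x|\ge8\epsilon .
\]
Recall that a ball of radius $\varrho$ in $\R^m$ contains at most $(1+2\varrho/s)^m$ points at mutual distance at least $s$. If $h$ is $H$-Lipschitz, the values of $p$ on the grid are $c_1/(2H)$-separated. Hence $(1+4AH/c_1)^m\ge\delta^{-n}$, which proves (iv).

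If $AR\le W$, we rescale the features so that $|h|\le\sqrt W$ and $|p|\le\sqrt W$. Then $|w|\le2\sqrt W$, and by \eqref{eq:minty} the values of $w$ on the grid are $\sqrt{32\epsilon}$-separated. So
\[
\bigl(1+\sqrt{W/(2\epsilon)}\,\bigr)^m\ge\delta^{-n},
\]
which is the lower bound in (ii).

Finally, suppose that $m\le2n$ and that the monotone function $W_m$ stays bounded as $\epsilon\to0$. We obtain uniformly bounded maps $w_i$ with $|\Delta w_i|^2\ge4c_1|\Delta x|-32/i$. By Tychonoff's theorem, they have a cluster point $w$ for pointwise convergence. It satisfies $|\Delta w|^2\ge4c_1|\Delta x|$, contradicting Lemma \ref{lem:sard}.

\subsection{Upper bound}
For $m\le2n$ we use features obtained by repeated folding. They need not have the form \eqref{eq:sigma}.

\begin{lemma}\label{lem:fold}
If $m\ge n$ and $\beta>n/m$, there is a continuous $\tilde\sigma:[0,1]^n\to\R^m$ with $|\Delta\tilde\sigma|\ge|\Delta x|^\beta$.
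\end{lemma}
\begin{proof}
For $m=n$, take a multiple of the identity. Let now $r=m-n\ge1$, let $K$ be large, and put $\ell=2K+2\pi$.

Consider the unit-speed curve $c$ that goes up from $(0,0)$ to $(0,K)$, follows the upper half circle to $(2,K)$, goes down to $(2,0)$, and follows the lower half circle to $(4,0)$. We extend it by $c(t+\ell)=c(t)+(4,0)$. Its abscissa is non-decreasing. An arc whose chord is at most $\frac34$ thus has horizontal extent at most $\frac34$. It either lies in one half circle, or consists of part of one vertical segment and adjacent arcs shorter than a quarter circle. In both cases its tangent angle oscillates by at most $\pi$, so by Lemma \ref{lem:strip}(c) its length is less than $1$.

Put $I=[-\frac14,\frac14]$ and $\Psi_a(z)=a\Psi(z/a)$ for $a\ge1$. By Lemma \ref{lem:strip}, the map $\Psi_a$ has the following properties:
\begin{itemize}
\item it is $2$-Lipschitz from $\R\times aI$ to $\R\times8KaI$;
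\item $|\Psi_a(z)-\Psi_a(z')|\le\frac14$ implies $|z-z'|\le4|\Psi_a(z)-\Psi_a(z')|$;
\item its first coordinate differs from $4t/\ell$ by a bounded amount.
\end{itemize}

Start from $D=\R^n\times I^r$. For $j=1,\ldots,n$ in turn, and for each $i=1,\ldots,r$, apply $\Psi_a$ with $a=(8K)^{j-1}$ to the pair of coordinates $(j,n+i)$, leaving the others unchanged. Dividing the result by $(8K)^n$, we obtain a map $G:D\to D$, which is a contraction for large $K$. Put
\[
N=(8K)^n(\ell/4)^r,\qquad \Lambda=4^{nr}(8K)^n .
\]
Then $G_j(z)-z_j/N$ is bounded for $j\le n$. Undoing the $nr$ steps one at a time shows that
\begin{equation}\label{eq:undo}
|G(z)-G(z')|\le1/\Lambda\quad\Longrightarrow\quad|z-z'|\le\Lambda|G(z)-G(z')| .
\end{equation}

By the contraction principle, there is a continuous $\tilde\sigma:\R^n\to D$, at bounded distance from $x\mapsto(x,0)$, with $\tilde\sigma(x)=G(\tilde\sigma(Nx))$. If $|\Delta\tilde\sigma|\le\Lambda^{-k}$, then $k$ applications of \eqref{eq:undo} give $|\tilde\sigma(N^kx)-\tilde\sigma(N^kx')|\le1$. Hence $N^k|\Delta x|\le C$ for a constant $C$, which we may take larger than $\sqrt n$.

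As $K\to\infty$, $\log\Lambda/\log N\to n/m$, so we may assume that $\Lambda\le N^\beta$. For $x\ne x'$ in the cube, let $k\ge1$ be the least integer with $N^k|\Delta x|>C$. Then $|\Delta\tilde\sigma|>\Lambda^{-k}\ge(|\Delta x|/CN)^\beta$, and it remains to rescale.
\end{proof}

Let $n\le m\le2n$ and $\beta=n/m+\eta/2$, so that $2\beta>1$. Put $\mu=\epsilon^{1-2\beta}$, $h=\tilde\sigma$, $h_0=-\mu|\tilde\sigma|^2$ and
\[
F(z,y)=\max_{x'}\bigl\{f(x',y)+2\mu\ip{\tilde\sigma(x')}{z}-\mu|\tilde\sigma(x')|^2\bigr\}.
\]
Then $F(h(x),y)+h_0(x)=\max_{x'}\{f(x',y)-\mu|\Delta\tilde\sigma|^2\}$. This lies between $f(x,y)$ and
\[
f(x,y)+\sup_{\delta\ge0}(\delta-\mu\delta^{2\beta})\le f(x,y)+\epsilon .
\]
With $R=\max|\tilde\sigma|$ and $A=2\mu R$, we get $AR\le C\epsilon^{1-2n/m-\eta}$. \qed

\section{Proof of Theorem \ref{th:pickan}}\label{app:pickan}
Let $m=m_\alpha$ and $\beta=\alpha/2$. Choose $\beta'<\beta$ with $n/(2\beta')\le n/\alpha+\eta$, and take $\sigma$ from Proposition \ref{prop:inner}. Let $\sigma^P$ be obtained by replacing each $\Phi_{q,j}$ by its P1 interpolant on the uniform grid with $P$ cells. Then $|\sigma^P-\sigma|\le CP^{-\beta'}$.

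\medskip
\emph{Cuts in $y$.} We recall the argument of Dudley \cite{dudley}. A convex $1$-Lipschitz function $g$ on $[0,1]^d$ has at each point a subgradient $v(y)$ with $|v(y)|\le1$. Choose at most $C\epsilon^{-d/2}$ points $y_i$ such that the $y_i+v(y_i)$ form a $\sqrt\epsilon$-net of the set $\{y+v(y)\}$. Put $\ell_i(y)=g(y_i)+\ip{v(y_i)}{y-y_i}\le g(y)$. For each $y$, there is $i$ with
\[
g(y)-\ell_i(y)\le\ip{v(y)-v(y_i)}{y-y_i}\le\tfrac14|y+v(y)-y_i-v(y_i)|^2\le\epsilon/4 .
\]
We apply this to $g=f(\xi,\cdot)$ for each $\xi\in\{0,\frac1P,\ldots,1\}^n$, and call the resulting functions $\ell_{\xi,i}$.

\medskip
\emph{The approximation.} Define
\[
\hat f(x,y)=\max_{\xi,i}\bigl\{\ell_{\xi,i}(y)-2|\sigma^P(x)-\sigma(\xi)|^2\bigr\}.
\]
For every $\xi$,
\[
2|\sigma^P(x)-\sigma(\xi)|^2\ge|\sigma(x)-\sigma(\xi)|^2-2|\sigma^P(x)-\sigma(x)|^2\ge|x-\xi|^\alpha-CP^{-2\beta'},
\]
so $\hat f\le f+CP^{-2\beta'}$. Taking for $\xi$ a grid point nearest to $x$ gives $\hat f\ge f-\epsilon/4-CP^{-2\beta'}$.

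Let $\omega(z)$ be the sum over $q$ of the P1 interpolants of $-2z_q^2$, with $P$ uniform cells on the range of $\sigma_q^P$. On these ranges, $|\omega(z)+2|z|^2|\le CP^{-2}$. List the affine functions $\ell_{\xi,i}(y)+4\ip{\sigma(\xi)}z-2|\sigma(\xi)|^2$ as $A_1,\ldots,A_I$. For a suitable $P\ge2$ of order $\epsilon^{-1/(2\beta')}$, the function
\begin{equation}\label{eq:net}
\max_{1\le i\le I}A_i(z,y)+\omega(z),\qquad z=\sigma^P(x),
\end{equation}
is within $\epsilon$ of $f$. Moreover $P\le C\epsilon^{-1/\alpha-\eta}$ and $I\le C\epsilon^{-n/\alpha-d/2-\eta}$.

\medskip
\emph{The network.} We realize \eqref{eq:net} with the running maximum and the duplication of inputs used in \cite{chen,DW}. Set $A_{I+1}=0$ and $R_i=\max(A_1,\ldots,A_i)-A_{i+1}$. Then
\[
R_1=A_1-A_2,\qquad R_i=\max(R_{i-1},0)+A_i-A_{i+1},\qquad R_I=\max_iA_i .
\]
In the non-convex branch we take $X_1=(z,-z,0,\ldots,0)$, $X_2=(0,\ldots,0,\omega(z))$, and $X_i=0$ for $i\ge3$. These do not depend on $f$. In the convex branch we take $L=I+1$ and
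\[
Y_1=(z,-z,y,-y,0,0),\qquad Y_{i+1}=(z,-z,y,-y,R_i,\omega(z)),\quad i=1,\ldots,I .
\]
The last layer adds the last two coordinates of $Y_L$. The width is $2m+2d+2$.

Every affine function of $(z,y)$ is a constant plus a nonnegative combination of the coordinates of $(z,-z,y,-y)$. So the edge functions of $\kappa^0$ are affine, and those of the later layers are either affine and non-decreasing or equal to $\max(\cdot,0)$. Their slopes are bounded by $C$. All of them are represented exactly on an adapted grid, by placing a vertex at $0$ whenever $0$ is interior to the propagated interval. An interval reduced to a point is enlarged arbitrarily.

\medskip
\emph{Density.} Let $f$ be continuous and convex in $y$. The functions $\min_{y'}\{f(x,y')+\lambda|y-y'|\}$ are continuous, convex and $\lambda$-Lipschitz in $y$, and they converge uniformly to $f$ as $\lambda\to\infty$. Multilinear interpolation in $x$ on a fine grid preserves these properties and makes the function Lipschitz in $x$. After scaling, the first part applies with $\alpha=1$, and the width is $2(2n+1)+2d+2=4n+2d+4$. \qed

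\end{document}
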